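\documentclass[11pt]{article}
\usepackage[left=1in,right=1in,top=1in,bottom=1.3in]{geometry}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[round]{natbib}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\btheta}{{\boldsymbol\theta}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bff}{\mathbf f}
\newcommand{\bmm}{\mathbf m}
\newcommand{\bX}{\mathbf X}
\newcommand{\bzero}{\mathbf 0}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sfq}{\mathsf q}
\newcommand{\z}{\mathfrak z}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
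\newtheorem{As}[Th]{Assumption}
\newtheorem{Alg}[Th]{Algorithm}

\title{Universal Portfolios and Tracking the Best of Infinitely Many Experts\\ in Polylogarithmic Time per Round, without Bounded Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a deterministic forecaster for arbitrary $\alpha$-exp-concave losses on a $d$-dimensional convex body equipped with an $\cO(d)$-self-concordant barrier. Its regret is $\cO(\alpha^{-1}d\log(dT))$ on every time interval, and it needs $\mathrm{poly}(d,\log T)$ time and memory per round. No bound on the losses or on their gradients is assumed. In particular, the optimal regret rate of Cover's universal portfolio is attainable at polylogarithmic cost per round. To our knowledge, all earlier algorithms with this rate spend time at least linear in $T$ per round, even to compete with one fixed portfolio. The result also covers switching portfolios and online learning of quantum states, and it yields a fast change point detector for models without low-dimensional sufficient statistics.
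\end{abstract}

\section{Introduction}

Let $\Theta\subset\R^d$ be a convex body, whose points we call experts, and let $\ell_1,\dots,\ell_T:\Theta\to(-\infty,+\infty]$ be $\alpha$-exp-concave losses. This means that each $e^{-\alpha\ell_t}$ is concave and not identically zero. On round $t$ a forecaster chooses $\widehat\btheta_t\in\Theta$ and then observes a subgradient of $\ell_t$ at this point. The best expert may change at unknown moments, so we want the regret
\[
    R_{s:t}=\sum_{j=s}^t\ell_j(\widehat\btheta_j)-\inf_{\btheta\in\Theta}\sum_{j=s}^t\ell_j(\btheta)
\]
to be small for all $s\le t$ at once. Statistically, this problem is well understood. Exponential weighting gives $R_{1:T}=\cO(\alpha^{-1}d\log T)$ with no further assumptions \citep{cover91,hazan07}, and the order is optimal \citep{ordentlich98}. Starting a new copy on every round and aggregating the copies extends the bound to all intervals \citep{willems96,herbster98,hazan09}. \citet{markovich24} built a change point detector on a forecaster of this kind for quadratic losses. The difficulty is computational. The cost of a round grows with $t$, and it does so for two separate reasons.

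The first reason is the number of copies. Keeping $\cO(\log T)$ of them on a geometric grid multiplies the regret bound by $\log T$ \citep{hazan09}, while the scheme of \citet{gyorgy12} preserves the optimal order with $\cO(T^\gamma\log T)$ copies for a fixed $\gamma>0$. For later work on efficient tracking, see \citet{lu22,zhang25,wang26}. These three papers assume bounded gradients.

The second reason is that, when gradients are unbounded, even a single copy has to remember the whole past. The online Newton step \citep{hazan07} compresses the past into one quadratic form, but its regret bound is proportional to the largest gradient norm. The standard example is portfolio selection with $n$ assets, where $\ell_t(\btheta)=-\log(\bx_t^\top\btheta)$ on the simplex. Finding a fast algorithm with optimal regret for this game is a long-standing problem \citep{erven20}. \citet{kalai02} implemented Cover's method in time polynomial in $n$ and $T$, and \citet{jezequel22} obtained regret $\cO(n\log(nT))$ with roughly $n^2(T+n)$ operations per round. Building on \citet{luo18}, \citet{mhammedi22} and \citet{zimmert22} removed the polynomial dependence of the cost on $T$, but the better of their regret bounds is $\cO(n^2\log^2T)$. For quantum states of size $n\times n$ one similarly chooses between regret $\cO(n^3\log^2T)$ at a low cost \citep{zimmert22} and $\cO(n^2\log(nT))$ at a cost polynomial in $T$ \citep{tseng23}.

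We remove both obstacles with one idea. The regret against an expert $\bu$ on round $t$ is at most $\alpha^{-1}\log(1+r_t(\bu))$ for an affine function $r_t\ge-1$. A quadratic approximation of the logarithm works unless $r_t(\bu)>1$, in which case we call the round an outlier for $\bu$. Our regret bound contains a negative term for every outlier. Because of it, we only have to handle intervals on which $\bu$ has $\cO(d\log(dT))$ outliers. Which rounds are outliers depends on the unknown $\bu$. However, suppose that $r_t^2$ is dominated by the sum of $r_j^2$ over each of many disjoint groups of other rounds. Few outliers cannot spoil all the groups, so round $t$ is not an outlier for any expert of interest. A determinant argument shows that only polylogarithmically many rounds lack such a certificate. We store those exactly and add the rest to a quadratic form. The same certificate, applied to blocks of rounds, tells us which copies can be discarded.

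Several ingredients are borrowed. The volumetric regularizer is due to \citet{vaidya96} and was brought to portfolio selection by \citet{jezequel22}. Quadratic surrogates go back to \citet{hazan07} and \citet{erven16}. Restarts paid for by negative regret appear in the three portfolio papers of \citet{luo18}, \citet{mhammedi22} and \citet{zimmert22}, and confining the iterates in order to track appears in \citet{herbster01}. Our certificate combines online leverage scores \citep{cohen16} with the peeling used for robust coresets \citep{agarwal08}, and our merging of blocks resembles the smooth histograms of \citet{braverman07}.

\medskip\noindent
\textbf{Contribution.}\quad
\begin{itemize}
\item We prove that the optimal regret order for exp-concave losses is attainable on all intervals, deterministically, with $\mathrm{poly}(d,\log T)$ time and memory per round and with no Lipschitz assumption (Theorem~\ref{th:main}).
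\item We deduce regret $\cO(n\log(nT))$ for portfolios and $\cO(n^2\log(nT))$ for quantum states at this cost, per segment of a switching comparator (Corollary~\ref{cor:examples}). As far as we know, both bounds are new already without switches.
\item We obtain a change point detector of the same cost whose statistic is never much smaller than the full generalized likelihood ratio scan (Theorem~\ref{th:detection}).
\end{itemize}
The polynomial in $d$ has a high degree, so the result concerns complexity rather than practice. It leaves open whether the same regret is possible at the cost of the online Newton step.

\medskip\noindent
\textbf{Paper structure.}\quad Section~\ref{sec:online} presents the components of the forecaster and the main theorem. Section~\ref{sec:application} treats change point detection. All proofs are in the appendices.

\medskip\noindent
\textbf{Notation.}\quad Vectors are written in bold. For $\bu\in\R^d$ we put $\widetilde\bu=(\bu,1)\in\R^{d+1}$, and $\|\bv\|_A^2=\bv^\top A\bv$. We write $a\wedge b=\min(a,b)$, $a_+=\max(a,0)$ and $[s,t]=\{s,\dots,t\}$. An arithmetic operation, a square root or a logarithm of real numbers has unit cost.

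\section{Online Learning with Exp-Concave Loss}
\label{sec:online}

The forecaster knows $\alpha$ and $T\ge2$, and it accesses $\Theta$ through a barrier.

\begin{As}
\label{as:barrier}
The body $\Theta$ has a $\nu$-self-concordant barrier $\varphi$, $\nu\ge1$. At a point $\by$, an oracle returns $\varphi(\by)$ and $\nabla\varphi(\by)$ if $\by$ is interior to $\Theta$, and a hyperplane separating $\by$ from the interior otherwise. The coordinates are chosen so that $\varphi(\bzero)=0$, $\nabla\varphi(\bzero)=\bzero$ and $\nabla^2\varphi(\bzero)=I_d$.
\end{As}

The last requirement is a normalization, since the game is affine invariant. Every convex body has a barrier with $\nu\le d$ \citep{lee21}, although it may be expensive to evaluate. For simplices, boxes, ellipsoids and sets of density matrices, barriers with $\nu\le2d$ are explicit. We set
\[
    \Lambda=4(d+\nu)\log(4\nu T),\qquad M=\lceil700\Lambda\rceil,\qquad \eps=\frac1{20\nu^2},\qquad \Theta_T=\Big(1-\frac1T\Big)\Theta .
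\]
All predictions $\widehat\btheta_t$ will lie in $\Theta_T$. Given the observed subgradient $\bg_t$, define an affine function $r_t$, a vector $\bz_t\in\R^{d+1}$ and, for $J\subseteq[1,T]$, a matrix $Z_J$ by
\[
    r_t(\bu)=\alpha\,\bg_t^\top(\widehat\btheta_t-\bu)=\bz_t^\top\widetilde\bu,\qquad Z_J=\sum_{j\in J}\bz_j\bz_j^\top .
\]

\begin{Lem}
\label{lem:linear}
For all $t$ and $\bu\in\Theta$, we have $r_t(\bu)\ge-1$ and
\begin{equation}
\label{eq:linear}
    \alpha\big(\ell_t(\widehat\btheta_t)-\ell_t(\bu)\big)\le\log\big(1+r_t(\bu)\big).
\end{equation}
Moreover, $\|\nabla r_t\|\le T$, and $\log\det(I_{d+1}+Z_J/\eps)\le\Lambda$ for every $J\subseteq[1,T]$.
\end{Lem}

Instead of the sum of the right-hand sides of \eqref{eq:linear}, we will bound the sum of the larger quantities $\psi(r_t(\bu))$, where
\[
    \psi(r)=\log(1+r)+\frac{r^2\wedge1}6 .
\]
We call $V_J(\bu)=\sum_{j\in J}\big(r_j(\bu)^2\wedge1\big)$ the \emph{variation} of $\bu$ on $J$. Our algorithm aggregates auxiliary forecasters. If one of them proposes $\by_j\in\Theta$ on round $j$, its \emph{gain} on $[s,t]$ is
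\[
    G_{s:t}=\sum_{j=s}^t\log\big(1+r_j(\by_j)/8\big).
\]

\subsection{The Sieve}

The following routine produces the certificates described in the introduction.

\begin{Alg}[Sieve]
\label{alg:sieve}
\hfill
\begin{itemize}
\item \textbf{Input:} the matrices $Z_J$ of pairwise disjoint sets of rounds $J$, one at a time.
\item \textbf{Initialization:} $E_1=\dots=E_{2M}=\eps I_{d+1}$.
\item \textbf{For} each $J$: if $\tr(E_i^{-1}Z_J)>1$ for some $i$, add $Z_J$ to the first such $E_i$ and \textbf{accept} $J$. Otherwise \textbf{reject} $J$.
\end{itemize}
\end{Alg}

\begin{Lem}
\label{lem:sieve}
The sieve accepts fewer than $3M\Lambda$ sets. If $J$ is rejected and $U$ is the union of the sets presented before $J$, then every $\bu\in\Theta$ with $V_U(\bu)\le M$ satisfies $\sum_{j\in J}r_j(\bu)^2\le1$.
\end{Lem}

\subsection{Volumetric Forecaster}

The volumetric forecaster started on round $a$ runs its own sieve on the singletons $\{a\},\{a+1\},\dots$ and defines the surrogate losses
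\[
    h_j(\by)=\begin{cases}-\log\big(1+r_j(\by)/8\big),&\text{if $\{j\}$ is accepted,}\\ -r_j(\by)/8+r_j(\by)^2/64,&\text{if $\{j\}$ is rejected.}\end{cases}
\]
For $t\ge a-1$, let
\begin{equation}
\label{eq:P}
    F_t(\by)=\frac\eps2\|\by\|^2+\sum_{j=a}^th_j(\by),\qquad
    P_t(\by)=26\,\varphi(\by)+F_t(\by)+5\log\det\big(\nabla^2F_t(\by)/\eps\big).
\end{equation}
On round $t$ it proposes a point $\by_t$ with $P_{t-1}(\by_t)\le\min P_{t-1}+T^{-2}$. By Lemma~\ref{lem:sieve}, $F_t$ consists of one quadratic function and $\cO(\Lambda^2)$ logarithms, however long the forecaster has run.

\begin{Lem}
\label{lem:vol}
The functions $P_t$ are convex. If $\bu\in\Theta_T$ and $V_{[a,t]}(\bu)\le M$, then the gain of the volumetric forecaster started on round $a$ satisfies
\[
    \sum_{j=a}^t\psi\big(r_j(\bu)\big)\le8G_{a:t}+96\Lambda .
\]
\end{Lem}

\subsection{Least Squares Forecaster}

Lemma~\ref{lem:vol} needs a forecaster started exactly at the left end of the interval. The second forecaster may be started earlier, but it competes with fewer experts. Started on round $a$, it proposes $\by_a=\bzero$ and maintains $A_t=\eps I_{d+1}+Z_{[a,t]}$, with $A_{a-1}=\eps I_{d+1}$. Its next proposal $\by_{t+1}$ minimizes
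\begin{equation}
\label{eq:Q}
    Q_t(\by)=\|\widetilde\by-\widetilde\by_t\|_{A_{t-1}}^2+\big(1-r_t(\by)\big)^2+2\big(\|\widetilde\by\|_{A_t}^2-2\big)_+
\end{equation}
over $\Theta$ up to an additive error $T^{-2}$.

\begin{Lem}
\label{lem:ls}
If $\bu\in\Theta_T$ and $\sum_{j=a}^br_j(\bu)^2\le1$, then the gain of the least squares forecaster started on round $a$ satisfies
\[
    \sum_{j=s}^b\psi\big(r_j(\bu)\big)\le8G_{s:b}+4\Lambda\qquad\text{for every $s\in[a,b]$.}
\]
\end{Lem}

\subsection{Tracking Forecaster}

The main algorithm partitions the past into consecutive blocks and stores $Z_J$ for each block $J$. The active forecasters are those started at the left endpoints of the blocks. They process every later round, including the rounds beyond their own block.

\begin{Alg}[Tracking forecaster]
\label{alg:main}
\hfill
\begin{itemize}
\item \textbf{Initialization:} $N=\lceil3M\Lambda\rceil$, and there are no blocks.
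\item \textbf{For} $t=1,\dots,T$:
\begin{enumerate}
\item Append the block $\{t\}$. Start a volumetric and a least squares forecaster, both with weight $0$. Then add $1$ to the weight $w_i$ of every active forecaster $i$.
\item Collect the proposals $\by_{t,i}$, put $\bmm_t=\sum_iw_i\by_{t,i}\big/\sum_iw_i$, and predict $\widehat\btheta_t=(1-1/T)\bmm_t$.
\item Observe $\bg_t$, pass $r_t$ to the active forecasters, and multiply each $w_i$ by $1+r_t(\by_{t,i})/8$.
\item If there are $2N$ blocks, group them into $N$ adjacent pairs. Run a fresh sieve on the unions of the pairs, from the newest to the oldest. Merge the first rejected pair into one block, and discard the two forecasters of its later half.
\end{enumerate}
\end{itemize}
\end{Alg}

A rejected pair exists by Lemma~\ref{lem:sieve}, so there are never more than $2N$ blocks. We can now state the main result.

\begin{Th}
\label{th:main}
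Under Assumption~\ref{as:barrier}, for every sequence of $\alpha$-exp-concave losses, Algorithm~\ref{alg:main} guarantees
\[
    R_{s:t}\le\frac{117\Lambda}\alpha=\frac{468\,(d+\nu)\log(4\nu T)}\alpha\qquad\text{for all $1\le s\le t\le T$.}
\]
On each round it uses one subgradient of the current loss, $\cO(d\Lambda^3)$ calls to the barrier oracle and $\cO(d^3\Lambda^5)$ further operations. It stores $\cO(d\Lambda^4)$ real numbers.
\end{Th}

The algorithm is deterministic, so $\ell_t$ may be chosen after seeing $\widehat\btheta_t$. Knowledge of $T$ is not essential. If the algorithm is restarted with horizons $\lceil4\nu\rceil^{2^k}$, $k\ge0$, the bounds of the epochs grow geometrically and sum to $R_{s:t}=\cO(\alpha^{-1}(d+\nu)\log(4\nu t))$.

Adding the bounds of Theorem~\ref{th:main} over segments shows that the regret against any sequence of experts with $m$ switches is at most $117(m+1)\Lambda/\alpha$. For the simplex in $\R^n$ take $d=n-1$ and the barrier $-\sum_i\log\theta_i$. For density matrices $\rho$ of size $n\times n$ take $d=n^2-1$ and the barrier $-\log\det\rho$. In both cases $\nu=n$, the normalization is explicit, and we obtain the following.

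\begin{Cor}
\label{cor:examples}
There are deterministic algorithms with the following guarantees, simultaneously for all $m\ge0$.
\begin{enumerate}
\item[(i)] For the losses $-\log(\bx_t^\top\btheta)$ with arbitrary nonzero $\bx_t\in\R_+^n$, the regret against every sequence of portfolios with $m$ switches is $\cO\big((m+1)\,n\log(nT)\big)$. A round costs $\cO(n^8\log^5(nT))$ operations.
\item[(ii)] For the losses $-\log\tr(X_t\rho)$ with arbitrary nonzero Hermitian $X_t\succeq0$, the regret against every sequence of density matrices with $m$ switches is $\cO\big((m+1)\,n^2\log(nT)\big)$. A round costs $\mathrm{poly}(n,\log T)$ operations.
\end{enumerate}
\end{Cor}

For fixed $n$, the minimax regret of portfolio selection is $\frac{n-1}2\log T+\cO(1)$ \citep{ordentlich98}. Hence the order $d\log T$ in Theorem~\ref{th:main} cannot be improved. Applying this lower bound on $m+1$ equal segments shows that (i) has the optimal order for large $T$ whenever $m\le T^{1-c}$ with a constant $c>0$.

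\section{Application to Change Point Detection}
\label{sec:application}

Let $\bX_1,\dots,\bX_T$ be independent, with density $\sfp$ up to an unknown time $\tau^*$ and an unknown density $\sfq$ afterwards. Suppose that we know a feature map $\bff$ with values in $\R^d$ such that
\begin{equation}
\label{eq:features}
    \E_{\sfp}\,\bff(\bX)=\bzero\qquad\text{and}\qquad1+\btheta^\top\bff(\bx)\ge0\quad\text{for all $\btheta\in\Theta$ and all $\bx$.}
\end{equation}
Here $\Theta$ satisfies Assumption~\ref{as:barrier} after an affine change of coordinates.

For example, let $f_i=\sfq_i/\sfp-1$ for a dictionary of densities $\sfq_1,\dots,\sfq_d$ and a positive $\sfp$, and let $\Theta=\{\btheta\ge\bzero:\sum_i\theta_i\le1\}$. Then $1+\btheta^\top\bff$ is the likelihood ratio of a mixture. It may be unbounded, and in general the family has no sufficient statistic of fixed dimension. A score-based example is $f_i=\Delta\chi_i+\nabla\chi_i^\top\nabla\log\sfp$, where $\sfp$ is smooth and positive and the $\chi_i$ are smooth with compact support. It does not involve the normalizing constant of $\sfp$. Unlike the procedure of \citet{markovich24}, both examples use knowledge of the pre-change law.

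We run Algorithm~\ref{alg:main} on the $1$-exp-concave losses $\ell_t(\btheta)=-\log(1+\btheta^\top\bff(\bX_t))$ and put
\[
    \widehat S_0=0,\qquad\widehat S_t=(\widehat S_{t-1})_+-\ell_t(\widehat\btheta_t).
\]
Let $\widehat\tau$ be the first $t$ at which $\widehat S_t$ exceeds a threshold $\z>0$, or $T$ if there is no such $t$.

\begin{Th}
\label{th:detection}
Under \eqref{eq:features}, $\p\big(\max_{t\le\tau^*}\widehat S_t>\z\big)\le\tau^*e^{-\z}$. For every realization and every $t$,
\begin{equation}
\label{eq:glr}
    \widehat S_t\ge\max_{1\le s\le t}\ \sup_{\btheta\in\Theta}\ \sum_{j=s}^t\log\big(1+\btheta^\top\bff(\bX_j)\big)-117\Lambda .
\end{equation}
If, for some $\btheta\in\Theta$, the variable $\zeta=\log(1+\btheta^\top\bff(\bX))$ has mean $I\in(0,\infty)$ under $\sfq$, then
\[
    \E(\widehat\tau-\tau^*)_+\le\frac{\z+117\Lambda}I+\frac{\E_{\sfq}\,\zeta_+^2}{I^2}.
\]
\end{Th}

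In the first example, the maximum in \eqref{eq:glr} is the generalized likelihood ratio statistic over all windows and all mixtures. If $\sfq$ is such a mixture, one can take $I=\mathrm{KL}(\sfq\,\|\,\sfp)$.

\appendix

\section{Proofs of the Results from Section~\ref{sec:online}}

We use the facts collected in Appendix~\ref{sec:aux}. In particular, $\Theta$ contains the unit ball and lies in the ball of radius $3\nu$, so
\begin{equation}
\label{eq:eps}
    \eps\|\widetilde\bu\|^2\le\eps(9\nu^2+1)\le1/2\qquad\text{for all $\bu\in\Theta$.}
\end{equation}
We also use $\Lambda\ge16$ and $-T\log(1-1/T)\le2$.

\subsection{Proof of Lemma~\ref{lem:linear}}

The function $c=e^{-\alpha\ell_t}$ is concave, nonnegative and not identically zero, so it is positive at the interior point $\widehat\btheta_t$. Its one-sided derivative there in the direction $\bu-\widehat\btheta_t$ is at most $-\alpha c(\widehat\btheta_t)\bg_t^\top(\bu-\widehat\btheta_t)=c(\widehat\btheta_t)r_t(\bu)$. By concavity,
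\[
    0\le c(\bu)\le c(\widehat\btheta_t)\big(1+r_t(\bu)\big).
\]
This gives $r_t\ge-1$ on $\Theta$ and \eqref{eq:linear}.

The ball of radius $1/T$ around $\widehat\btheta_t\in\Theta_T$ lies in $\Theta$, and $r_t(\widehat\btheta_t)=0$. Therefore $\|\nabla r_t\|\le T$ and $\|\bz_t\|^2\le10\nu^2T^2$. It follows that
\[
    \log\det(I_{d+1}+Z_J/\eps)\le(d+1)\log(1+200\nu^4T^3)\le\Lambda .\tag*{$\blacksquare$}
\]

\subsection{Proof of Lemma~\ref{lem:sieve}}

For $E\succ0$ and $Z\succeq0$ we have $\det(E+Z)\ge\det(E)\,(1+\tr(E^{-1}Z))$. Thus every addition to $E_i$ at least doubles its determinant. The presented sets are disjoint, so $\det(E_i/\eps)\le e^\Lambda$ by Lemma~\ref{lem:linear}. Each of the $2M$ matrices therefore receives at most $\Lambda/\log2<3\Lambda/2$ sets.

When $J$ is presented, $E_i=\eps I_{d+1}+Z_{U_i}$ for disjoint sets $U_1,\dots,U_{2M}\subseteq U$. If $V_U(\bu)\le M$, then $V_{U_i}(\bu)\le1/2$ for some $i$. No term of this sum is truncated, so $\sum_{j\in U_i}r_j(\bu)^2\le1/2$. Rejection gives $\tr(E_i^{-1}Z_J)\le1$, hence $Z_J\preceq E_i$. By \eqref{eq:eps},
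\[
    \sum_{j\in J}r_j(\bu)^2=\|\widetilde\bu\|_{Z_J}^2\le\eps\|\widetilde\bu\|^2+\sum_{j\in U_i}r_j(\bu)^2\le1 .\tag*{$\blacksquare$}
\]

\subsection{Proof of Lemma~\ref{lem:vol}}

\noindent\textbf{Step 1: convexity.}\quad
Write $H_t=\nabla^2F_t$. We have $\nabla^2h_j(\by)=c_j(\by)\nabla r_j\nabla r_j^\top$, where $c_j(\by)=(8+r_j(\by))^{-2}$ for accepted rounds and $c_j=1/32$ for rejected ones. So $H_t(\by)$ is a combination of fixed positive semidefinite matrices of rank at most one with log-convex coefficients. By the Cauchy--Binet formula, $\det H_t$ is a nonnegative combination of products of these coefficients, and hence it is log-convex. Thus $P_t$ is convex. Since $0<c_j\le1$ on $\Theta$, we also have
\begin{equation}
\label{eq:H}
    0\le\log\det\big(H_t(\by)/\eps\big)\le d\log(1+T^3/\eps)\le\Lambda .
\end{equation}

\noindent\textbf{Step 2: one round.}\quad
Let $\by^*$ be the exact minimizer of $P_{j-1}$, which is interior to $\Theta$. We claim that
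\begin{equation}
\label{eq:step}
    \min P_j\ge\min P_{j-1}-\log\big(1+r_j(\by^*)/8\big).
\end{equation}
Fix an interior point $\by$ and put
\[
    \bv=\frac{\nabla r_j}{8+r_j(\by^*)},\qquad\xi=\bv^\top(\by-\by^*),\qquad
    \varrho=\|\by-\by^*\|_{H_{j-1}(\by^*)},\qquad\lambda=\bv^\top H_{j-1}(\by^*)^{-1}\bv .
\]
As a function of $\by$, the ratio $1+\xi=(8+r_j(\by))/(8+r_j(\by^*))$ is affine and positive on $\Theta$. By Lemma~\ref{lem:sc}(a), this implies $|\xi|\le\|\by-\by^*\|_{\nabla^2\varphi(\by^*)}$. Now use $\nabla P_{j-1}(\by^*)=\bzero$, Lemma~\ref{lem:sc}(b) for $\varphi$ and $F_{j-1}$, and the convexity of $\log\det H_{j-1}$. With $\omega(x)=x^2/(2+2x)$, we obtain
\begin{equation}
\label{eq:growth}
    P_{j-1}(\by)-P_{j-1}(\by^*)\ge26\,\omega(|\xi|)+\omega(\varrho).
\end{equation}
Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, both kinds of surrogate satisfy
\[
    h_j(\by)\ge-\log\big(1+r_j(\by)/8\big)\ge-\log\big(1+r_j(\by^*)/8\big)-\xi .
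\]
Hence \eqref{eq:step} follows once we show that
\begin{equation}
\label{eq:three}
    26\,\omega(|\xi|)+\omega(\varrho)+5\log\frac{\det H_j(\by)}{\det H_{j-1}(\by)}\ge\xi .
\end{equation}

All three terms on the left are nonnegative, so we may assume $\xi>0$. If $\xi\ge1/12$, then $26\,\omega(\xi)=13\xi^2/(1+\xi)\ge\xi$. If $\xi<1/12$ and $\varrho\ge1/2$, then $\omega(\varrho)\ge1/12>\xi$.

In the remaining case $0<\xi<1/12$ and $\varrho<1/2$. Then $H_{j-1}(\by)\preceq4H_{j-1}(\by^*)$ by Lemma~\ref{lem:sc}(c). The matrix $\nabla^2h_j(\by)$ equals $(1+\xi)^{-2}\bv\bv^\top$ or $\frac1{32}(8+r_j(\by^*))^2\,\bv\bv^\top$, and in both cases it dominates $\frac45\bv\bv^\top$. So the third term of \eqref{eq:three} is at least $5\log(1+\lambda/5)$. For $\lambda\ge1$ this exceeds $1/12$. For $\lambda<1$ it is at least $5\lambda/6$, and
\[
    \xi\le\varrho\sqrt\lambda\le\frac{\varrho^2}3+\frac{3\lambda}4\le\omega(\varrho)+\frac{5\lambda}6 .
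\]
This proves \eqref{eq:three}.

\medskip\noindent\textbf{Step 3: summation.}\quad
For the actual proposal $\by=\by_j$, inequality \eqref{eq:growth} gives $26\,\omega(|\xi|)\le T^{-2}$, so $|\xi|\le1/T$. Thus $1+r_j(\by_j)/8\ge(1-1/T)(1+r_j(\by^*)/8)$. Summing \eqref{eq:step} and using $\min P_{a-1}=0$, we get $P_t(\bu)\ge-G_{a:t}-2$. By Lemma~\ref{lem:sc}(d), $\varphi(\bu)\le\nu\log T\le\Lambda/4$. Together with \eqref{eq:eps} and \eqref{eq:H}, this yields
\[
    -\sum_{j=a}^th_j(\bu)\le G_{a:t}+2+\frac{26\Lambda}4+\frac14+5\Lambda\le G_{a:t}+12\Lambda .
\]
Since $V_{[a,t]}(\bu)\le M$, Lemma~\ref{lem:sieve} shows that $|r_j(\bu)|\le1$ for every rejected $j\le t$. By Lemma~\ref{lem:psi}, $\psi(r_j(\bu))\le-8h_j(\bu)$ for accepted and rejected rounds alike, which completes the proof.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:ls}}

Put $D_j=\|\widetilde\by_j-\widetilde\bu\|_{A_{j-1}}^2$. For $j\in[a,b]$, the hypothesis and \eqref{eq:eps} give $|r_j(\bu)|\le1$ and $\|\widetilde\bu\|_{A_j}^2\le2$. In particular, the last term of \eqref{eq:Q} vanishes at $\bu$.

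\medskip\noindent\textbf{Step 1: a three-point inequality.}\quad
Let $\by^*$ minimize $Q_j$ over $\Theta$. The function $Q_j(\by)-\|\widetilde\by\|_{A_j}^2$ is convex, so $Q_j(\by)\ge Q_j(\by^*)+\|\widetilde\by-\widetilde\by^*\|_{A_j}^2$ on $\Theta$. Taking $\by=\by_{j+1}$ gives $\|\widetilde\by_{j+1}-\widetilde\by^*\|_{A_j}^2\le T^{-2}$, and then Young's inequality gives
\[
    \|\widetilde\bu-\widetilde\by^*\|_{A_j}^2\ge(1-1/T)D_{j+1}-(T-1)T^{-2}.
\]
Taking $\by=\bu$, we conclude that
\begin{equation}
\label{eq:threepoint}
    D_j+\big(1-r_j(\bu)\big)^2=Q_j(\bu)\ge Q_j(\by_{j+1})+(1-1/T)D_{j+1}-1/T .
\end{equation}

\noindent\textbf{Step 2: the distances stay bounded.}\quad
We have $D_{j+1}\le2\|\widetilde\by_{j+1}\|_{A_j}^2+4\le Q_j(\by_{j+1})+8$. Substituting this into \eqref{eq:threepoint} and using $T\ge2$, we get $\frac32D_{j+1}\le D_j+\frac{25}2$. Since $D_a\le1/2$, induction shows that $D_j\le25$ for all $j\in[a,b+1]$.

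\medskip\noindent\textbf{Step 3: comparison with the gain.}\quad
Let $q_j=r_j(\by_j)\ge-1$, and define $\sigma_j\in[0,1)$ by
\[
    1-\sigma_j=\frac1{1+\bz_j^\top A_{j-1}^{-1}\bz_j}=\frac{\det A_{j-1}}{\det A_j}.
\]
Then $\sum_j\sigma_j\le-\sum_j\log(1-\sigma_j)\le\Lambda$ by Lemma~\ref{lem:linear}. Applying the Cauchy--Schwarz inequality to $1-q_j=(1-r_j(\by_{j+1}))+\bz_j^\top(\widetilde\by_{j+1}-\widetilde\by_j)$, we obtain $Q_j(\by_{j+1})\ge(1-\sigma_j)(1-q_j)^2$. Hence \eqref{eq:threepoint} and Step~2 give
\[
    2r_j(\bu)\le D_j-D_{j+1}+r_j(\bu)^2+\frac{26}T+\Big[1-(1-\sigma_j)(1-q_j)^2\Big].
\]
The bracket is at most $16\log(1+q_j/8)+4\sigma_j$. Indeed, for $|q_j|\le1$ it is at most $2q_j-q_j^2+4\sigma_j$, while $16\log(1+q_j/8)\ge2q_j-q_j^2/4$. For $q_j>1$ it is at most $1\le16\log(9/8)$. Summing over $j\in[s,b]$, we find that
\[
    2\sum_{j=s}^br_j(\bu)\le25+1+26+4\Lambda+16G_{s:b}\le8\Lambda+16G_{s:b}.
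\]
It remains to use $\psi(r)\le r$ from Lemma~\ref{lem:psi}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:main}}

\noindent\textbf{Step 1: no active forecaster has a large gain.}\quad
Since $0=r_t(\widehat\btheta_t)=(1-1/T)r_t(\bmm_t)+r_t(\bzero)/T$ and $r_t(\bzero)\ge-1$, we have $r_t(\bmm_t)\le1/(T-1)$. The update of the weights multiplies their sum by $1+r_t(\bmm_t)/8$, because $r_t$ is affine. At most $2T^2$ units of weight are added during the game, and discarding a forecaster only decreases the sum. So the total weight never exceeds $2e^{1/4}T^2\le e^\Lambda$.

A forecaster that is active throughout $[s,t]$ has weight at least $1$ when it proposes on round $s$. After round $t$ its weight is therefore at least $e^{G_{s:t}}$, and
\begin{equation}
\label{eq:gain}
    G_{s:t}\le\Lambda .
\end{equation}

\noindent\textbf{Step 2: intervals of small variation.}\quad
We show that, for $\bu\in\Theta_T$,
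\begin{equation}
\label{eq:small}
    V_{[s,t]}(\bu)\le M\quad\Longrightarrow\quad\sum_{j=s}^t\log\big(1+r_j(\bu)\big)\le116\Lambda-\frac{V_{[s,t]}(\bu)}6 .
\end{equation}
Equivalently, we bound $\sum_{j=s}^t\psi(r_j(\bu))$ by $116\Lambda$. Consider the blocks at the moment of the prediction on round $t$, and let $[a,b]$ be the one that contains $s$. The forecasters of every current left endpoint have been active since they were started. If $a=s$, then Lemma~\ref{lem:vol} and \eqref{eq:gain} give the bound $104\Lambda$.

If $a<s$, the block is not a singleton, so it was created by a merge on some round $t'<t$. In particular, $b<t$. On that round the sieve rejected $[a,b]$, and the sets presented earlier were contained in $[b+1,t']\subseteq[s,t]$. By Lemma~\ref{lem:sieve}, $\sum_{j=a}^br_j(\bu)^2\le1$. Apply Lemma~\ref{lem:ls} to the least squares forecaster started on round $a$, and Lemma~\ref{lem:vol} to the volumetric forecaster started on round $b+1$. With \eqref{eq:gain}, they give
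\[
    \sum_{j=s}^b\psi\big(r_j(\bu)\big)\le12\Lambda\qquad\text{and}\qquad\sum_{j=b+1}^t\psi\big(r_j(\bu)\big)\le104\Lambda .
\]
This proves \eqref{eq:small}.

\medskip\noindent\textbf{Step 3: arbitrary intervals.}\quad
Fix $[s,t]$ and $\btheta\in\Theta$, and let $\bu=(1-1/T)\btheta$. Going from left to right, cut $[s,t]$ into maximal pieces on which the variation of $\bu$ is at most $M$. One round contributes at most $1$, so every piece but the last has variation above $M-1\ge696\Lambda$. On such a piece the right-hand side of \eqref{eq:small} is negative. Consequently,
\[
    \sum_{j=s}^t\log\big(1+r_j(\bu)\big)\le116\Lambda .
\]
Since $1+r_j(\bzero)\ge0$, we have $1+r_j(\bu)\ge(1-1/T)(1+r_j(\btheta))$. Now \eqref{eq:linear} yields $\alpha R_{s:t}\le116\Lambda+2\le117\Lambda$.

\medskip\noindent\textbf{Step 4: time and memory.}\quad
At most $4N=\cO(\Lambda^2)$ forecasters are active. A volumetric forecaster stores $\cO(\Lambda^2)$ vectors and $\cO(\Lambda)$ matrices. A least squares forecaster or a block needs $\cO(d^2)$ numbers. As $d\le\Lambda$, the total memory is $\cO(d\Lambda^4)$. All the sieves together make $\cO(NM)$ trace tests per round, which cost $\cO(d^3\Lambda^3)$ operations.

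The proposals are computed by Lemma~\ref{lem:ellipsoid}. On $\Theta$ we have $|r_j|\le6\nu T$, $|h_j|\le1+r_j^2$, $0\le\log\det(H_t/\eps)\le T^3/\eps$ and $\varphi\ge0$, and on $\Theta/2$ we have $\varphi\le\nu\log2$. So, for $f=P_t$ and for $f=Q_t$, the difference $\max_{\Theta/2}f-\min f$ is bounded by a fixed polynomial in $\nu T$. Accuracy $T^{-2}$ is thus reached in $\cO(d^2\log(\nu T))=\cO(d\Lambda)$ iterations.

An iteration needs one oracle call together with a value and a subgradient of $f$. The most expensive part is $H_t(\by)$ and
\[
    \nabla\log\det H_t(\by)=-2\sum_{j\text{ accepted}}\frac{\nabla r_j^\top H_t(\by)^{-1}\nabla r_j}{(8+r_j(\by))^3}\,\nabla r_j ,
\]
which take $\cO(d^2\Lambda^2)$ operations. Multiplying by the numbers of iterations and of forecasters gives $\cO(d\Lambda^3)$ oracle calls and $\cO(d^3\Lambda^5)$ operations per round.\hfill$\blacksquare$

\section{Proof of the Result from Section~\ref{sec:application}}

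Unrolling the recursion gives $\widehat S_t=\max_{s\le t}\sum_{j=s}^t\log(1+\widehat\btheta_j^\top\bff(\bX_j))$. So \eqref{eq:glr} follows from Theorem~\ref{th:main}.

The prediction $\widehat\btheta_j$ is bounded and depends only on $\bX_1,\dots,\bX_{j-1}$. By \eqref{eq:features}, for each $s\le\tau^*$ the product $\prod_{j=s}^t(1+\widehat\btheta_j^\top\bff(\bX_j))$, $t\le\tau^*$, is a nonnegative martingale with mean one. It exceeds $e^\z$ at some time with probability at most $e^{-\z}$, by Ville's inequality. A union bound over $s$ proves the first claim.

Finally, extend the post-change observations to an infinite sequence. By \eqref{eq:glr}, $(\widehat\tau-\tau^*)_+$ is at most the number of steps that a random walk with increments distributed as $\zeta$ needs to exceed $\z+117\Lambda$. The expected overshoot of this walk is at most $\E_\sfq\zeta_+^2/I$ \citep[Theorem~1]{lorden70}, and Wald's identity gives the last claim.\hfill$\blacksquare$

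\section{Auxiliary Results}
\label{sec:aux}

The first lemma lists standard facts \citep[Sections 4.1 and 4.2]{nesterov04}. It applies to $\varphi$ and to $F_t$, because sums of convex quadratic functions and negative logarithms of affine functions are standard self-concordant.

\begin{Lem}
\label{lem:sc}
Let $f$ be standard self-concordant with a positive definite Hessian, let $\bx$ be in its domain, and put $\varrho=\|\by-\bx\|_{\nabla^2f(\bx)}$.
\begin{enumerate}
\item[(a)] If $\varrho<1$, then $\by$ is in the domain of $f$.
\item[(b)] For $\by$ in the domain, $f(\by)-f(\bx)-\nabla f(\bx)^\top(\by-\bx)\ge\varrho-\log(1+\varrho)\ge\varrho^2/(2+2\varrho)$.
\item[(c)] If $\varrho\le1/2$, then $\nabla^2f(\by)\preceq4\nabla^2f(\bx)$.
\item[(d)] Under Assumption~\ref{as:barrier}, $\Theta$ lies in the ball of radius $\nu+2\sqrt\nu\le3\nu$ around $\bzero$. The function $e^{-\varphi/\nu}$ is concave, and so $\varphi((1-\kappa)\bu)\le\nu\log(1/\kappa)$ for $\bu\in\Theta$ and $\kappa\in(0,1]$.
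\end{enumerate}
\end{Lem}

\begin{Lem}
\label{lem:ellipsoid}
Let $f$ be convex on $\Theta$, finite in its interior, and minimized at $\by^*\in\Theta$. For $\kappa\in(0,1/2]$, the ellipsoid method finds an interior point $\by$ with $f(\by)-f(\by^*)\le\kappa\,(\max_{\Theta/2}f-f(\by^*))$ in $\cO(d^2\log(\nu/\kappa))$ iterations. An iteration uses one oracle call, at most one value and subgradient of $f$, and $\cO(d^2)$ further operations.
\end{Lem}

\begin{proof}
Start from the ball of radius $3\nu$. Cut with a subgradient when the center is interior to $\Theta$, and with a separating hyperplane otherwise. A zero subgradient identifies a minimizer. The set $C=(1-\kappa)\by^*+\kappa\Theta/2$ is interior to $\Theta$ and contains a ball of radius $\kappa/2$. Each iteration multiplies the volume of the ellipsoid by at most $e^{-1/(2d+2)}$, so some point of $C$ is cut off within the stated number of iterations. Only a subgradient cut can do this, and its center $\by$ satisfies $f(\by)\le\max_Cf\le(1-\kappa)f(\by^*)+\kappa\max_{\Theta/2}f$. Return the best interior center.
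\end{proof}

\begin{Lem}
\label{lem:psi}
For all $r>-1$ we have $\psi(r)\le8\log(1+r/8)\le r$. If also $r\le1$, then $\psi(r)\le r-r^2/8$.
\end{Lem}

\begin{proof}
The function $8\log(1+r/8)-\log(1+r)$ vanishes at $0$ and has derivative $7r/((8+r)(1+r))$. On $(-1,1]$ the denominator is at most $18$, so the function is at least $7r^2/36\ge r^2/6$ there. It increases for $r\ge1$, which proves the first claim. Next,
\[
    r-\log(1+r)=r^2\int_0^1\frac{x\,\mathrm dx}{1+rx}\ge(1-\log2)\,r^2\qquad\text{for $-1<r\le1$,}
\]
and $1-\log2>1/6+1/8$.
\end{proof}

\end{document}
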